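# Constant Backgrounds Determine the Privacy of the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How much privacy does shuffling give to a given local randomizer? The answer is a supremum over all neighboring datasets, and its terms are easy to evaluate when the unchanged clients all hold the same value. We prove that these *constant backgrounds* always suffice. For every $\gamma>0$ there is a constant $C_\gamma$ such that the worst-case privacy loss with $C_\gamma n$ clients is at most $1+\gamma$ times the constant-background loss with $n$ clients. This holds for every randomizer, every $n$, every point of the $(\epsilon,\delta)$ curve and every Rényi order. It needs no local privacy, common component or moment condition. We deduce it from a single-letter formula that determines, up to absolute constants, how many clients any single-message protocol needs. As an application, we answer the question of Girgis, Data, Diggavi, Suresh and Kairouz on randomizers that satisfy only local Rényi differential privacy. Shuffling amplifies a local guarantee of order $\alpha$ at that same order, at the optimal rate $n^{-\min(\alpha-1,1)}$.

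## 1 Introduction

In the shuffle model, each of $n$ clients sends one randomized message, and the server sees the messages in uniformly random order [CSU+19, EFM+19]. For a general dataset the output probabilities are permanents, so even one pair of neighboring datasets is hard to analyze. If all clients but one hold the same value, the problem becomes one about sums of i.i.d. variables. Such datasets supply the standard lower bounds on the privacy loss, but a guarantee has to cover every dataset.

Girgis et al. [GDD+21] bridged this gap for $\epsilon_0$-locally differentially private (LDP) randomizers. They reduced the Rényi differential privacy (RDP) of arbitrary neighbors to that of neighbors in which one dataset is constant. Their reduction keeps about $e^{-\epsilon_0}n$ clients, so it gives nothing without pure LDP. They asked what can be guaranteed when the randomizer satisfies only local RDP. Behind that problem is a more basic one:

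> *Can arbitrary datasets be reduced to constant backgrounds at a cost that does not depend on the randomizer?*

We show that they can (Theorem 1). The cost is a constant factor in the number of clients, together with a factor $1+\gamma$ in $\delta$ or in the Rényi divergence. Neither $\epsilon$ nor the Rényi order changes. The randomizer may depend on $n$, and $\delta$ may be arbitrarily small.

The proof assigns to each background client a *hiding rate*, computed from the law of one real random variable.

- **Hiding rates add up.** Once their sum exceeds a constant, the differing client is protected (Theorem 2). We do not look for a component shared by the clients' distributions, since there may be none. We cancel positive against negative mass by exchanging two messages, which the server cannot detect.
- **The hiding rate is tight.** If all background clients have the same distribution, with rate $\kappa$, then order $1/\kappa$ of them are necessary (Theorem 4). This follows from a reverse Chernoff bound whose constants do not depend on the distribution.

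### Related Work

**Shuffled privacy model:** The main general upper bounds come from mixture decompositions, namely the privacy blanket [BBGN19] and clones [FMT21, GDD+21, FMT23]. Su, Cheng and Wang [SCW25] showed that the blanket is the best bound of this type, and compared it numerically with constant-background lower bounds. The blanket can have arbitrarily small mass even when shuffling amplifies well (Section 4).

**Mechanism-specific bounds:** The closest work is that of Takagi and Liew [TL26]. Under regularity assumptions, they find the asymptotics of the blanket upper bound and of the constant-background lower bound in a moderate deviation range of $\epsilon$. The two agree only under a structural condition on the randomizer. Shvets [Shv26] computes the leading constant for fixed binary-input, full-support randomizers and shows that it is largest at constant backgrounds. He notes that this does not give a worst-case theorem at finite $n$. We know of no earlier comparison that is uniform over randomizers.

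**Rényi differential privacy:** For pure LDP, Feldman, McMillan and Talwar [FMT23] improved [GDD+21] to $O(\lambda e^{\epsilon_0}/n)$ at order $\lambda$, for $\epsilon_0>1$ and $n=\Omega(\lambda\epsilon_0e^{\epsilon_0})$. Corollary 2 gives the same bound in the same range from local RDP of order $\max(\lambda,2)$ alone. Han and Niles-Weed [HN24] bound the total variation distance by $O(n^{-1/2})$ under a local $\chi^2$ condition, with a constant exponential in the $\chi^2$ capacity. Liew and Takahashi [LT22] compute the Rényi divergence of the shuffled Gaussian mechanism on one pair of datasets, which is a lower bound (see [TL26]).

### Paper Organization

Section 2 sets up the problem, Section 3 states the results, and Section 4 gives two examples. Sections 5 and 6 prove the upper and lower bounds in terms of hiding rates, and Section 7 combines them. Section 8 treats local RDP, and Section 9 lists open problems. Elementary estimates are deferred to the appendices.

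## 2 Preliminaries and Problem Formulation

### 2.1 Privacy Definitions

A local randomizer $\mathcal R$ maps each $d\in\mathcal X$ to a distribution $\mathcal R_d$ on a measurable space $\mathcal Y$. On a dataset $\mathcal D\in\mathcal X^n$, the shuffled mechanism $\mathcal M$ draws independent messages from the $\mathcal R_{d_i}$ and permutes them uniformly. We write $\mathcal D\sim\mathcal D'$ when two datasets differ in one entry. Logarithms are natural.

**Definition 1 (Privacy profile and RDP [Mir17]).** For $\epsilon\ge0$ and $\lambda>1$,
$$\delta_n(\epsilon)=\sup_{\mathcal D\sim\mathcal D'}\sup_S\big[\mathcal M(\mathcal D)(S)-e^\epsilon\mathcal M(\mathcal D')(S)\big],\qquad 
\epsilon_n(\lambda)=\sup_{\mathcal D\sim\mathcal D'}D_\lambda\big(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D')\big).$$
Here $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q(dP/dQ)^\lambda$, which is infinite if $P\not\ll Q$. The randomizer is *$(\alpha,\epsilon_0)$-locally RDP* if $\epsilon_1(\alpha)\le\epsilon_0$.

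**Definition 2 (Constant backgrounds).** The quantities $\delta_n^{\rm const}(\epsilon)$ and $\epsilon_n^{\rm const}(\lambda)$ are the same suprema, restricted to pairs $(x,\dots,x,d)$ and $(x,\dots,x,d')$ with $x,d,d'\in\mathcal X$.

### 2.2 Problem Formulation

Each argument involves finitely many measures, which we identify with their densities with respect to a common measure. For an integrable function $u$, let $u_+$ and $u_-$ be its positive and negative parts, and let $\|u\|=\int|u|$.

Given probability densities $q_1,\dots,q_m$ and independent $Y_i\sim q_i$, define
$$\Delta(u;q_1,\dots,q_m)=\sup_F\ \mathbb E\int u(z)\,F(z,Y_1,\dots,Y_m)\,dz,$$
where $F:\mathcal Y^{m+1}\to[0,1]$ ranges over symmetric measurable functions. We write $q_I$ for $(q_i)_{i\in I}$.

Let $P$ and $Q$ be the shuffled outputs when the differing client uses $p$ and $p'$, respectively. Then $\|(cP-c'Q)_+\|=\Delta(cp-c'p';q_{[m]})$ for all real $c,c'$. In particular, the privacy profile corresponds to $u=p-e^\epsilon p'$.

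The following facts are immediate from the definition.

- $\Delta$ is nondecreasing in $u$, and is at most $\|u_+\|$.
- Adding $w\ge0$ to $u$ increases $\Delta$ by at most $\|w\|$.
- Discarding a background client does not decrease $\Delta$, as one sees by conditioning on its message.

Write $\Delta_n(u,q)$ for $\Delta$ with $n-1$ copies of $q$. Let $\xi=u(Y)/q(Y)$ with $Y\sim q$, and let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$. The next identity is essentially [BBGN19, Lemma 5.3].

**Lemma 1.** With $s=\int_{\{q=0\}}u_+$, we have $\Delta_n(u,q)=s+\frac1n\mathbb E(\xi_1+\dots+\xi_n)_+$.

*Proof.* By symmetry, the part of $u$ on $\{q>0\}$ contributes $\mathbb E[\xi_1F]=\frac1n\mathbb E[(\sum_j\xi_j)F]$. The remaining part involves $F$ only on tuples with exactly one entry in $\{q=0\}$. The two parts can be maximized separately. ∎

## 3 Main Results

### 3.1 Upper Bounds

**Theorem 1 (Universal Reduction).** For every $\gamma\in(0,1]$ there is a constant $C_\gamma=O(\gamma^{-5}\log(2/\gamma))$, depending only on $\gamma$, with the following property. For every local randomizer, all integers $n\ge1$ and $N\ge C_\gamma n$, all $\epsilon\ge0$ and all $\lambda>1$,
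$$\delta_N^{\rm const}(\epsilon)\le\delta_N(\epsilon)\le(1+\gamma)\,\delta_n^{\rm const}(\epsilon),\qquad
\epsilon_N^{\rm const}(\lambda)\le\epsilon_N(\lambda)\le(1+\gamma)\,\epsilon_n^{\rm const}(\lambda).$$

We now define the quantity behind this theorem. Fix $u$ and $q$. For $0\le\eta<\|u_+\|$, let $b(\eta)$ be the least $b\ge0$ with $\|(u-bq)_+\|\le\eta$, or $\infty$ if there is none. If $b(\eta)$ is finite, then it is positive and $\|(u-b(\eta)q)_+\|=\eta$. Thus capping $u$ at $b(\eta)q$ removes mass exactly $\eta$. The Chernoff exponent after capping is the concave function
$$\psi_\eta(t)=-\log\mathbb E\exp\big(t\min\{\xi,b(\eta)\}\big),\qquad t\ge0 .$$

**Definition 3 (Hiding rate).** For $\tau>0$ put $\eta_k=\tau e^{k-1}$. Call an integer $k\ge1$ a *level* if $\eta_k<\|u_+\|$. Define
$$\kappa_\tau(u,q)=\min\Big\{1,\ \min_{\text{levels }k}\ \frac1k\max_{0\le t\le k/b(\eta_k)}\psi_{\eta_k}(t)\Big\}.$$
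The rate is $0$ if some $b(\eta_k)$ is infinite, and $1$ if there are no levels.

**Theorem 2 (Hiding Rates Add).** Let $u$ be integrable, $\tau>0$ and $\gamma\in(0,1]$. For any $q_1,\dots,q_m$,
$$\sum_{i=1}^m\kappa_\tau(u,q_i)\ge127+84\log\frac1\gamma\quad\Longrightarrow\quad\Delta(u;q_{[m]})\le(1+3\gamma)\tau .$$

The $q_i$ need not come from the same randomizer. The first step of the proof also gives a bound with no large constants.

**Theorem 3 (Explicit Bound).** Fix $0\le\eta<\|u_+\|$ and $m\geq 1$. Let $b_i=b(\eta)<\infty$ and $\psi_i=\psi_\eta$ be computed for $q_i$. For any $t_i>0$ with $\psi_i(t_i)\ge0$,
$$\Delta(u;q_{[m]})\le\eta+\frac{1}{\sum_it_i}\exp\Big(\max_it_ib_i-1-\sum_i\psi_i(t_i)\Big).$$

**Remark 1.** For a constant background, Lemma 1 and the inequality $x_+\le e^{x-1}$ give $\Delta_m(u,q)\le\eta+e^{-1-m\psi_\eta(t)}/(mt)$. This is a truncated Chernoff bound in the style of [FN71]. Theorem 3 extends it to every dataset, at the price of one client and a factor $e^{\max_i t_ib_i}$.

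### 3.2 Lower Bound

**Theorem 4 (Lower Bound).** Let $\gamma\in(0,1]$. If $n\,\kappa_\tau(u,q)\le\gamma^4/21000$, then $\Delta_n(u,q)>e^{-\gamma}\tau$.

Let $n^*(\epsilon,\delta)$ be the least $n$ with $\delta_n(\epsilon)\le\delta$, and put
$$\kappa(\epsilon,\delta)=\inf_{d,d',x}\kappa_\delta\big(\mathcal R_d-e^\epsilon\mathcal R_{d'},\,\mathcal R_x\big).$$
Theorem 2 with $\gamma=1/3$ and Theorem 4 with $\gamma=\log2$ give the following.

**Corollary 1 (Single-Letter Characterization).** For every local randomizer, every $\epsilon\ge0$ and every $\delta>0$,
$$n^*(\epsilon,2\delta)\le\frac{222}{\kappa(\epsilon,\delta)},\qquad n^*(\epsilon,\delta/2)\ge\frac{10^{-5}}{\kappa(\epsilon,\delta)} .$$

**Remark 2 (Size of the Constants).** We have not optimized the constants, and our value of $C_\gamma$ is far too large for numerical accounting. Theorems 2 and 3 are the statements to use for that purpose.

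### 3.3 From Local RDP to Shuffled RDP

**Theorem 5 (Amplification of Local RDP).** For a local randomizer let $K_\lambda=e^{(\lambda-1)\epsilon_1(\lambda)}-1$. Fix $\lambda>1$ with $K_\lambda<\infty$, and put $a=\min(\lambda,2)$ and $H=(4+4K_a)^{1/(a-1)}$. There is an absolute constant $C$ such that, for all $n$,
$$\epsilon_n(\lambda)\le\begin{cases}\dfrac{C\lambda K_2}{n}+K_\lambda\Big[\Big(\dfrac{C\lambda}{n}\Big)^{\lambda-1}+Ce^{-n/(CH)}\Big],&\lambda\ge2,\\[3mm] \dfrac{CK_\lambda}{\lambda-1}\Big[n^{1-\lambda}+e^{-n/(CH)}\Big],&1<\lambda<2.\end{cases}$$

**Corollary 2 (Simplified Bound).** Let $\mathcal R$ be $(\alpha,\epsilon_0)$-locally RDP, and let $a=\min(\alpha,2)$. There is a constant $C(a)$, depending only on $a$, such that for $1<\lambda\le\alpha$ and $n\ge C(a)\lambda(1+\epsilon_0)e^{\epsilon_0}$,
$$\epsilon_n(\lambda)\le C(a)\,\lambda\,\frac{e^{(a-1)\epsilon_0}-1}{n^{a-1}} .$$

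**Remark 3 (Tightness).** Appendix B proves the following for the class of $(\alpha,\epsilon_0)$-locally RDP randomizers with $\epsilon_0>0$.

1. No finite bound holds at any order $\lambda>\alpha$.
2. For $\alpha\le2$, the bound is tight up to a factor depending only on $\alpha$.
3. For $\alpha\ge2$, it is tight up to an absolute factor when $\epsilon_0\ge1$ and $\lambda$ is an integer with $\lambda^2e^{\epsilon_0}\le n$.
4. If $n\le\frac12(\lambda-1)\epsilon_0e^{\epsilon_0}$, then $\epsilon_n(\lambda)$ can be at least $\epsilon_0/2$.

### 3.4 Proof Sketch of Theorem 1

If $n$ identical clients achieve $\delta$, then Theorem 4 shows that each has hiding rate $\Omega(1/n)$ at a level slightly above $\delta$. Theorem 2 then applies to any $O(n)$ such clients, identical or not. Rényi divergences follow by integrating over $u$.

Most of the work is in Theorem 2. Suppose that the differing client sends a message where $u>0$, and client $i$ sends one where $u<0$. Exchanging the two messages reverses the sign and leaves the shuffled output unchanged, so the two configurations can be cancelled against each other. Giving client $i$ the weight $t_i$ in this cancellation yields Theorem 3.

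Theorem 3 is not always tight, because the factor $1/\sum_it_i$ can be large. We therefore use two groups of clients.

- Clients with large $t_i$ cancel all but a mass $\eta_k$ of $u_+$. They leave half of the surplus negative mass unused.
- Clients with small $t_i$ cancel the remainder. For them, the remainder can be treated as a rare event, so different parts of it seldom compete for the same negative mass. One cancellation then works at all lower levels simultaneously.

## 4 Examples

**Some loss is unavoidable:** Take binary randomized response with flip probability $1/n$, and let $\epsilon=0$. Let $S$ be the number of ones sent by the background. Its law is unimodal, so the total variation distance between the two outputs is $(1-2/n)\max_k\Pr[S=k]$. For a constant background with $n$ clients this tends to $e^{-1}<0.368$.

Now take $\lceil1.4n\rceil$ clients, with the background split evenly between the two inputs. After a shift, $S$ converges to the difference of two independent Poisson$(0.7)$ variables. Its atom at zero is $e^{-1.4}\sum_k0.49^k/k!^2>0.383$. Hence $\delta_{\lceil1.4n\rceil}(0)>1.04\,\delta_n^{\rm const}(0)$ for large $n$. So Theorem 1 fails with $C_\gamma=1$ for small $\gamma$, even when $n$ is large.

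**The Gaussian mechanism in high dimension:** Let $\mathcal R_d=\mathcal N(d,\sigma^2I)$ for $d$ in the Euclidean ball of radius $1/2$ about the origin. Then $\epsilon_1(\lambda)=\lambda/(2\sigma^2)$. Theorem 5 gives
$$\epsilon_n(\lambda)=O\big(\lambda(e^{1/\sigma^2}-1)/n\big)\qquad\text{for }\lambda\ge2,\ n\ge n_0(\lambda,\sigma),$$
with no dependence on the dimension. In contrast, the blanket $\inf_d\mathcal R_d(y)$ equals $\mathcal R_0(y)\exp\big(-\frac{\|y\|_2}{2\sigma^2}-\frac1{8\sigma^2}\big)$. Its mass tends to zero as the dimension grows, so at fixed $n$ it gives no amplification in the limit.

## 5 Proofs of Theorems 2 and 3 – Upper Bounds

**Lemma 2 (Exchange).** Let $I\subseteq[m]$ and $\beta>0$. For $i\in I$, let $\omega_i,\nu_i\ge0$ be integrable, with $\omega_i\nu_i=0$ and $\omega_i\le\beta q_i$. Put
$$A_i=\frac{\omega_i(Y_i)}{q_i(Y_i)},\qquad V_i=\frac{\nu_i(Y_i)}{q_i(Y_i)},\qquad A=\sum_{i\in I}A_i,$$
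and, with $0/0=0$, define the random function
$$u_Y=u-\sum_{i\in I}\frac{V_i}{A+\beta}\,\omega_i+\sum_{i\in I}\frac{A_i}{A}\,\nu_i .$$
Then $\Delta(u;q_{[m]})\le\mathbb E\,\Delta(u_Y;q_{[m]\setminus I})$.

*Proof.* Fix a symmetric $F$ and $i\in I$, and let $A_{-i}=A-A_i$. Then
$$\begin{aligned}\mathbb E\int\frac{V_i\,\omega_i(z)}{A+\beta}F(z,Y)\,dz&\le\mathbb E\iint\frac{\omega_i(z)\nu_i(y)}{A_{-i}+\beta}F(z,y,Y_{-i})\,dz\,dy\\&=\mathbb E\int\frac{A_i\,\nu_i(y)}{A_{-i}+\beta}F(y,Y)\,dy\ \le\ \mathbb E\int\frac{A_i}{A}\nu_i(y)F(y,Y)\,dy .\end{aligned}$$
The first step uses $A\ge A_{-i}$ and integrates out $Y_i$. The second uses the symmetry of $F$ to treat $z$ as the message of client $i$. The third uses $A_i\le\beta$.

Summing over $i$ gives $\mathbb E\int uF\le\mathbb E\int u_YF$. Now condition on $(Y_i)_{i\in I}$. The function $F$ remains symmetric in its other arguments, which proves the lemma. ∎

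**Lemma 3 (Bulk Cancellation).** Let $0\le\eta<\|u_+\|$ and $\emptyset\ne I\subseteq[m]$. For $i\in I$, let $b_i=b(\eta)<\infty$ be computed for $q_i$, and put $v_i=\min(u_+,b_iq_i)$. Suppose that $0\le\nu_i\le u_-$, that $0<t_i\le\beta/b_i$, and that
$$M_i:=\mathbb E\exp\Big(t_i\frac{v_i-\nu_i}{q_i}(Y_i)\Big)\le1 .$$
Then there are a random function $w$ with $0\le w\le u_+$ and $\|w\|=\eta$, and random weights $\rho_i\ge0$ with $\sum_i\rho_i\le1$, such that
$$\Delta(u;q_{[m]})\le\mathbb E\,\Delta\Big(w-u_-+\sum_{i\in I}\rho_i\nu_i;\ q_{[m]\setminus I}\Big)+\frac{e^{\beta-1}\prod_{i\in I}M_i}{\sum_{i\in I}t_i}.$$

*Proof.* Apply Lemma 2 with $\omega_i=t_iv_i$. Put $B_i=t_iV_i$, $B=\sum_iB_i$ and $\rho_i=A_i/A$. Let $\bar v=\sum_i(B_i/B)v_i$, or any one of the $v_i$ if $B=0$, and let $w=u_+-\bar v$. Every $v_i$ has mass $U:=\|u_+\|-\eta$, so $\|w\|=\eta$. Moreover,
$$u_Y\le w-u_-+\sum_i\rho_i\nu_i+\Big(1-\frac{B}{A+\beta}\Big)_+\bar v .$$
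Since $x_+\le e^{x-1}$, the last term has expected mass at most $Ue^{\beta-1}G$, where $G=\mathbb E[e^{A-B}/(A+\beta)]$.

It remains to bound $G$. Since $A_i>0$ forces $B_i=0$, and since $M_i\le1$,
$$Ut_i=\mathbb EA_i\le\mathbb E\big[A_ie^{A_i-B_i}\big],\qquad G\le\mathbb E\frac{e^{A_{-i}-B_{-i}}}{A_{-i}+\beta},$$
where $B_{-i}=B-B_i$. Multiply these inequalities, and use independence and $A\le A_{-i}+\beta$. This gives $Ut_iG\le\mathbb E[\rho_ie^{A-B}]$. Summing over $i$ gives $UG\sum_it_i\le\mathbb Ee^{A-B}=\prod_iM_i$. ∎

Taking $I=[m]$, $\nu_i=u_-$ and $\beta=\max_it_ib_i$ proves Theorem 3.

The next lemma lets two groups of clients share the negative mass. It is proved in Appendix A.

**Lemma 4 (Sharing).** Let $0\le\eta<\|u_+\|$ with $b(\eta)<\infty$, and put $v=\min(u_+,b(\eta)q)$. Let $t>0$ satisfy $\psi:=\psi_\eta(t)\ge0$, and let $Y\sim q$.

(a) There is a function $\mu$ with $0\le\mu\le u_-$ and $\|\mu\|=\|v\|$ such that
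$$\mathbb E\exp\Big(\frac t3\cdot\frac{v-\frac12(u_-+\mu)}{q}(Y)\Big)\le e^{-\psi/14}.$$

(b) For every function $\mu$ with $0\le\mu\le u_-$ and $\|\mu\|\le\|v\|$,
$$\mathbb E\exp\Big(-t\,\frac{u_--\mu}{q}(Y)\Big)\le e^{-\psi}.$$

*Proof of Theorem 2.* We may assume $\tau<\|u_+\|$, so the levels are $1,\dots,k_{\max}$ with $k_{\max}\ge1$. Write $\kappa_i=\kappa_\tau(u,q_i)$, and discard the clients with $\kappa_i=0$. For each remaining client $i$ and each level $k$, let $b_{ik}$ be its threshold $b(\eta_k)$. Definition 3 provides $t_{ik}$ with
$$0<t_{ik}\le k/b_{ik},\qquad\psi_{\eta_k}(t_{ik})\ge k\kappa_i,\tag{1}$$
where $\psi_{\eta_k}$ is computed for $q_i$.

The *weight* of a set of clients is the sum of their rates. Put
$$W=42+28\log(1/\gamma),\qquad\Lambda_k=W\tau e^{2k}/\gamma .$$
By assumption, the total weight is at least $3W+1$. Call client $i$ *fine* at level $k$ if $t_{ik}\ge\kappa_i/\Lambda_k$, and *coarse* otherwise. Let $k_*$ be the least level at which the fine clients have weight at least $W$. If there is no such level, let $k_*=k_{\max}+1$.

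**Step 1: the fine clients.** We find a set $I$ of weight less than $W+1$, and random functions $w$ and $\mu$, such that
$$\Delta(u;q_{[m]})\le0.6\gamma\tau+\mathbb E\,\Delta\big(w-\tfrac12(u_--\mu);\,q_{[m]\setminus I}\big),\tag{2}$$
where
$$0\le w\le u_+,\quad\|w\|\le\eta_{k_*},\quad0\le\mu\le u_-,\quad\|\mu\|\le\|u_+\|-\eta_k\ \text{ for all levels }k<k_*.\tag{3}$$
If $k_*=k_{\max}+1$, take $I=\emptyset$, $w=u_+$ and $\mu=0$.

Otherwise let $I$ be a set of clients that are fine at level $k_*$, with weight in $[W,W+1)$. Such a set exists because $\kappa_i\le1$. For $i\in I$, take $\mu_i$ from Lemma 4(a) with $\eta=\eta_{k_*}$ and $t=t_{ik_*}$. Apply Lemma 3 with
$$t_i=t_{ik_*}/3,\qquad\beta=k_*/3,\qquad\nu_i=\tfrac12(u_-+\mu_i).$$
By (1), $\prod_iM_i\le e^{-k_*W/14}$. Since the clients are fine, $\sum_it_i\ge W/(3\Lambda_{k_*})$. The last term in Lemma 3 is therefore at most
$$\frac{3\tau}{e\gamma}\,e^{k_*(7/3-W/14)}\le3e^{-5/3}\gamma\tau\le0.6\gamma\tau .$$
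With $\mu=\sum_i\rho_i\mu_i$, we have $u_--\sum_i\rho_i\nu_i\ge\frac12(u_--\mu)$ and $\|\mu\|\le\|u_+\|-\eta_{k_*}$. This proves (2) and (3).

If $k_*=1$, then $\|w\|\le\tau$ and the theorem follows from (2). Assume from now on that $\ell:=k_*-1\ge1$.

**Step 2: the coarse clients.** The clients that are fine at level $\ell$ have weight less than $W$. So there is a set $J$, disjoint from $I$, of clients that are coarse at level $\ell$, with weight in $[W,2W]$. Discard all other clients outside $I$.

Fix any $w,\mu$ satisfying (3), and put $\nu=\frac12(u_--\mu)$ and $L_j=\Lambda_\ell/\kappa_j$. Apply Lemma 2 to $w-\nu$ and the set $J$, with
$$\beta=1,\qquad\nu_j=\nu,\qquad\omega_j=\min(q_j,\,w/L_j).$$
Since $\sum_jA_j/A\le1$, we get
$$\Delta(w-\nu;q_J)\le\mathbb ER,\qquad R:=\Big\|\Big(w-\sum_{j\in J}\frac{V_j}{A+1}\omega_j\Big)_+\Big\| .$$
We always have $R\le\|w\|\le\tau e^\ell$. Also $\mathbb EA\le\|w\|\sum_j1/L_j\le2\gamma e^{-\ell}$. By Markov's inequality,
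$$\mathbb E[R;\,A>1]\le2\gamma\tau .\tag{4}$$

For $1\le k\le\ell$ define
$$c_{jk}=\max(b_{jk},L_j),\qquad X_{jk}=2V_j/c_{jk},\qquad X_k=\sum_{j\in J}X_{jk}.$$
Note that $\omega_j\ge\min(w,b_{jk}q_j)/c_{jk}$. Hence, if $A\le1$ and $X_k\ge4$,
$$w-\sum_j\frac{V_j}{A+1}\omega_j\le w-\sum_j\frac{X_{jk}}{X_k}\min(w,b_{jk}q_j)=\sum_j\frac{X_{jk}}{X_k}(w-b_{jk}q_j)_+ .$$
Since $w\le u_+$, this gives $R\le\eta_k$. Apply this with the least $k$ for which $X_k\ge4$, and use $R\le\eta_{\ell+1}$ if there is none. We obtain
$$\mathbb E[R;\,A\le1]\le\tau+\sum_{k=1}^{\ell}\tau e^{k}\Pr[X_k<4].\tag{5}$$

We claim that $\mathbb Ee^{-kX_{jk}}\le e^{-k\kappa_j}$. Recall that $2V_j=\frac{u_--\mu}{q_j}(Y_j)$. By (3), Lemma 4(b) applies at every level up to $\ell$.

- If $c_{jk}=b_{jk}$, then $k/c_{jk}\ge t_{jk}$. Lemma 4(b) at level $k$, together with (1), gives the claim.
- If $c_{jk}=L_j$, then $k/c_{jk}\ge1/L_j>t_{j\ell}$, because $j$ is coarse at level $\ell$. Lemma 4(b) at level $\ell$ gives the bound $e^{-\ell\kappa_j}\le e^{-k\kappa_j}$.

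By independence, $\Pr[X_k<4]\le e^{k(4-W)}$. So the sum in (5) is at most $2\tau e^{5-W}\le0.4\gamma\tau$. Combining (2), (4) and (5) gives $\Delta(u;q_{[m]})\le(1+3\gamma)\tau$. ∎

## 6 Proof of Theorem 4 – Lower Bound

The proof combines exponential tilting with a first-passage argument of the kind used in [HJ74].

**Lemma 5 (Reverse Chernoff Bound).** Let $0<\eta<\|u_+\|$, $b=b(\eta)<\infty$ and $\theta>0$. If $n\psi_\eta(t)\le\theta^2/(1+\theta)$ for all $0\le t\le\theta/b$, then
$$\Delta_n(u,q)\ge\eta\,e^{-22\theta-9\sqrt\theta}.$$

*Proof.* Let $\zeta_j=\min(\xi_j,b)$, $T_k=\sum_{j\le k}\zeta_j$ and $S=\sum_{j\le n}\xi_j$. With $s$ as in Lemma 1, we have $\mathbb E(\xi-b)_+=\eta-s$. By that lemma it suffices to prove
$$\mathbb ES_+\ge n(\eta-s)\,e^{-22\theta-9\sqrt\theta}.\tag{6}$$
If $\mathbb E\zeta_1\ge0$, this follows from $\mathbb ES_+\ge\mathbb ES$. So assume $\mathbb E\zeta_1<0$.

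**Tilting.** Let $t\in(0,\theta/b]$ maximize $\psi_\eta$ on $[0,\theta/b]$, and put $\mathcal E=n\psi_\eta(t)$. Then $0<\mathcal E\le\min(\theta,\theta^2)$. Let $\widetilde\Pr$ be the measure with density $\Gamma=e^{tT_n+\mathcal E}$. The $\xi_j$ are still i.i.d. under it. Define
$$g=-\widetilde{\mathbb E}T_n,\qquad a_\pm=\widetilde{\mathbb E}(T_n)_\pm,\qquad h=\widetilde{\mathbb E}(S-T_n),\qquad Z=\widetilde{\mathbb E}S_+ .$$
Thus $a_-=a_++g$, and $h=e^{tb+\psi_\eta(t)}\,n(\eta-s)\ge n(\eta-s)$.

We have $g=n\psi_\eta'(t)\ge0$. Either $g=0$, or $t=\theta/b$ and concavity gives $tg\le\mathcal E$. In both cases
$$tg\le\theta,\qquad g/b\le\theta/(1+\theta).\tag{7}$$
The increments have nonpositive mean, so Jensen's inequality gives
$$\widetilde{\mathbb E}(T_k)_+\le\widetilde{\mathbb E}(T_k)_-\le a_-\qquad(k\le n).\tag{8}$$

Next, $t(T_n)_-\le\mathcal E+(\log\Gamma)_-$, and $\widetilde{\mathbb E}(\log\Gamma)_-\le\mathbb E(1-\Gamma)_+$. The last quantity is the total variation distance between the two measures. Their relative entropy is $\widetilde{\mathbb E}\log\Gamma=\mathcal E-tg\le\mathcal E$. Pinsker's inequality now gives $ta_-\le\mathcal E+\sqrt{\mathcal E/2}\le2\theta$. Hence
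$$t(b+a_-)\le3\theta.\tag{9}$$

**The tilted mean of $S_+$ is large.** Since $\xi_j>b$ forces $\zeta_j=b$, for every Borel set $\mathcal U$,
$$\widetilde{\mathbb E}[S-T_n;\,T_n\in\mathcal U]=h\,\widetilde\Pr[T_{n-1}+b\in\mathcal U].\tag{10}$$
Clearly $Z\ge a_+$ and $Z\ge h-g$. By (10), (8) and Markov's inequality, we also have
$$Z\ge\widetilde{\mathbb E}[S;\,T_n\ge0]\ge a_++h\Big(1-\frac{a_++g}{b}\Big).$$
Use $Z\ge h-g$ when $h\ge b$, and the last display when $h<b$. In both cases, by (7),
$$Z\ge h(1-g/b)\ge n(\eta-s)/(1+\theta).\tag{11}$$

**Large values of $T_n$ contribute little.** Put $x=g+(9\theta+2\sqrt\theta)/t$, so that $x\ge b$. Let $\pi=\widetilde\Pr[\max_{k\le n}T_k>x]$.

When the walk first exceeds $x$, it lies in $(x,x+b]$. The sum of the remaining increments has conditional mean at least $-g$. By (8), its positive part has conditional mean at most $a_-$. Therefore
$$a_+\ge\pi(x-g),\qquad\widetilde{\mathbb E}(T_n-x)_+\le\pi(b+a_-).$$
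On $\{T_n>2x\}$ we have $T_n\le2(T_n-x)$. Also $\widetilde\Pr[T_{n-1}+b>2x]\le\pi$, because $x\ge b$. With (10), these facts give
$$\widetilde{\mathbb E}[S_+;\,T_n>2x]\le\frac{a_+\big(2(b+a_-)+h\big)}{x-g}\le\frac{3Z(b+a_-)}{x-g}\le\frac{9\theta}{9\theta+2\sqrt\theta}\,Z .$$
The second inequality uses $a_+\le Z$ and $a_+h\le a_+(Z+g)\le Za_-$. The third uses (9). Consequently,
$$\widetilde{\mathbb E}[S_+;\,T_n\le2x]\ge Z/(1+4.5\sqrt\theta).$$

**Removing the tilt.** On $\{T_n\le2x\}$, (7) gives $\Gamma\le e^{21\theta+4\sqrt\theta}$. By (11),
$$\mathbb ES_+\ge\frac{e^{-21\theta-4\sqrt\theta}\,n(\eta-s)}{(1+\theta)(1+4.5\sqrt\theta)},$$
which implies (6). ∎

*Proof of Theorem 4.* If some $b(\eta_k)$ is infinite, then $\Delta_n(u,q)\ge s\ge\eta_k\ge\tau$. Otherwise there is a level $k$ such that $n\psi_{\eta_k}(t)\le k\gamma^4/21000$ for all $t\le k/b(\eta_k)$. Take $\theta=\gamma^2k/144$, which is at most $k$. Then
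$$\frac{\theta^2}{1+\theta}\ge\frac{\gamma^2k}{144}\cdot\frac{\gamma^2}{145}\ge\frac{k\gamma^4}{21000},\qquad22\theta+9\sqrt\theta\le\Big(\frac{22}{144}+\frac34\Big)\gamma k<\gamma k .$$
Lemma 5 gives $\Delta_n(u,q)>\tau e^{k-1-\gamma k}\ge\tau e^{-\gamma}$. ∎

## 7 Proof of Theorem 1 – The Universal Reduction

The left inequalities are trivial. Put $\gamma'=\gamma/8$ and
$$C_\gamma=1+42000\,\gamma'^{-5}\big(127+84\log(1/\gamma')\big).$$
Let $m=N-1\ge(C_\gamma-1)n$. We prove that, for every integrable $u$ and all $q_1,\dots,q_m$,
$$\Delta(u;q_{[m]})\le\frac{1+\gamma}{m}\sum_{i=1}^m\Delta_n(u,q_i).\tag{12}$$

Take any $\delta>\frac1m\sum_i\Delta_n(u,q_i)$, and put $\tau=e^{2\gamma'}\delta$. By Markov's inequality, at least $(1-e^{-\gamma'})m\ge\gamma'm/2$ clients satisfy $\Delta_n(u,q_i)\le e^{\gamma'}\delta=e^{-\gamma'}\tau$. By Theorem 4, each of them has $\kappa_\tau(u,q_i)>\gamma'^4/(21000n)$. So Theorem 2 applies with parameter $\gamma'$, and gives
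$$\Delta(u;q_{[m]})\le(1+3\gamma')e^{2\gamma'}\delta\le e^{5\gamma/8}\delta\le(1+\gamma)\delta .$$
This proves (12). Taking $u=\mathcal R_d-e^\epsilon\mathcal R_{d'}$ gives the claim for $\delta_N(\epsilon)$.

For the Rényi bound, let $f(x)=x^\lambda-1-\lambda(x-1)$. Taylor's formula and Tonelli's theorem give the standard representation (see [SV16])
$$e^{(\lambda-1)D_\lambda(P\|Q)}-1=\int_0^1f''(x)\,\|(xQ-P)_+\|\,dx+\int_1^\infty f''(x)\,\|(P-xQ)_+\|\,dx .$$
Apply (12) inside each integral, and exchange the integrals with the average over $i$. This gives
$$e^{(\lambda-1)\epsilon_N(\lambda)}-1\le(1+\gamma)\big(e^{(\lambda-1)\epsilon_n^{\rm const}(\lambda)}-1\big).$$
The claim follows from $1+(1+\gamma)y\le(1+y)^{1+\gamma}$ for $y\ge0$. ∎

## 8 Proof of Theorem 5 – Local RDP

By Theorem 1 with $\gamma=1$, it suffices to prove the bounds for $\epsilon_n^{\rm const}(\lambda)$ with $n\ge6$. The finitely many small values of $n$ left over are covered by $\epsilon_n(\lambda)\le\epsilon_1(\lambda)\le K_\lambda/(\lambda-1)$, after enlarging $C$.

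Let $p,p',q$ be three output distributions of $\mathcal R$. They are mutually absolutely continuous, since $K_\lambda<\infty$. For i.i.d. $Y_j\sim q$, put $X_j=\frac pq(Y_j)$ and $X_j'=\frac{p'}q(Y_j)$, with averages $\bar X$ and $\bar X'$ over $j\le n$. As in [GDD+21], these averages are the densities of the two shuffled outputs with respect to $q^{\otimes n}$. With $f\ge0$ as in Section 7, we must bound
$$e^{(\lambda-1)D_\lambda}-1=\mathbb E\big[\bar X'f(\bar X/\bar X')\big].$$

First consider the event $\bar X'<1/2$. By convexity, $\bar X'f(\bar X/\bar X')\le\frac1n\sum_jX_j'f(X_j/X_j')$, and each summand has mean at most $K_\lambda$. By independence, this event contributes at most $K_\lambda\Pr\big[\sum_{j=2}^nX_j'<n/2\big]$.

Now $\mathbb E[X_1';X_1'>H]\le(1+K_a)H^{1-a}=1/4$. So the variables $\min(X_j',H)$, for $2\le j\le n$, have total mean at least $5n/8$. The multiplicative Chernoff bound gives
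$$\mathbb E\big[\bar X'f(\bar X/\bar X');\,\bar X'<1/2\big]\le K_\lambda e^{-n/(80H)}.\tag{13}$$

The other event is handled by moment inequalities in Appendix B.

**Lemma 6.** Let $r=\lambda^2K_2/n$. For an absolute constant $C$,
$$\mathbb E\big[\bar X'f(\bar X/\bar X');\,\bar X'\ge1/2\big]\le\begin{cases}e^{Cr}-1+(C\lambda)^\lambda n^{1-\lambda}K_\lambda,&\lambda\ge2,\\ 64\,n^{1-\lambda}K_\lambda,&1<\lambda<2.\end{cases}$$

Add this to (13), use $\log(e^x+y)\le x+y$ for $x,y\ge0$, and divide by $\lambda-1$. This proves Theorem 5. ∎

## 9 Conclusion

Up to constants, the privacy of a single-message shuffle protocol depends only on triples of its output distributions. This holds along the whole privacy curve and at every Rényi order.

Three questions remain open. The first is the best value of $C_\gamma$, for which Section 4 gives only the lower bound $1.4$ when $\gamma$ is small. The second is whether (12) holds with $\gamma=0$ and a finite constant. That would make every neighboring pair of outputs a post-processing of a labeled mixture of constant-background pairs. The third is whether a similar reduction holds for adaptively chosen randomizers.

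## A Omitted Details from Section 5

*Proof of Lemma 4.* All functions are evaluated at $Y\sim q$. Put $x=t(v-u_-)/q$, so that $\mathbb Ee^x=e^{-\psi}\le1$.

**(a)** Since $e^x\ge1+x_+-\min(x_-,1)$, we have $\|v\|\le\|\min(u_-,q/t)\|$. So there is $c\in(0,1]$ for which $\mu=\min(u_-,cq/t)$ has mass $\|v\|$. Then $x_0:=t(v-\mu)/q=\max(x,-c)$ has mean zero. The quantity to bound is $M=\mathbb Ee^{(x+x_0)/6}$. We claim that
$$e^{(x+x_0)/6}\le1+\tfrac16(e^x-1)+\tfrac16x_0 .\tag{14}$$

For $x\ge-c$, the claim reads $e^{x/3}-1-x/3\le\frac16(e^x-1-x)$. For $x\ge0$ this holds term by term in the power series. For $-1\le x\le0$, the left side is at most $x^2/18$ and the right side is at least $x^2/18$.

For $x=-c-y$ with $y>0$, compare with the point $x=-c$. The left side of (14) drops by $e^{-c/3}(1-e^{-y/6})$. The right side drops by $\frac16e^{-c}(1-e^{-y})$, which is smaller by concavity. This proves (14), and hence $M\le1-\frac16(1-e^{-\psi})$.

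If $\psi\le2$, it follows that $-\log M\ge\frac{1-e^{-2}}{12}\psi\ge\psi/14$. If $\psi\ge2$, use $e^{(x+x_0)/6}\le e^{x/6}+e^x$ and Jensen's inequality to get $M\le e^{-\psi/6}+e^{-\psi}$. Then $-\log M\ge\psi/6-e^{-5/3}\ge\psi/14$.

**(b)** The function $e^{-y}$ is $1$-Lipschitz on $y\ge0$, and $v$ and $u_-$ have disjoint supports. Therefore
$$\mathbb Ee^{-t(u_--\mu)/q}\le\mathbb Ee^{-tu_-/q}+t\|\mu\|\le\mathbb E\big[e^{-tu_-/q}+tv/q\big]\le\mathbb Ee^{x}=e^{-\psi}.\qquad∎$$

## B Omitted Details from Sections 3.3 and 8

### B.1 Proof of Lemma 6

Put $D=\bar X-\bar X'$. If $\Phi$ is convex with $\Phi(0)=0$, then $y\Phi(D/y)\le\frac12\Phi(2D)$ for $y\ge1/2$. We use this with $y=\bar X'$ and a function $\Phi$ that dominates $f(1+\cdot)$ up to a constant.

**Case $\lambda\ge2$.** For $z\ge-1$,
$$f(1+z)\le f(1+|z|)\le\Phi(z):=\sum_{k=2}^{\lfloor\lambda\rfloor}\frac{\lambda^k}{k!}|z|^k+|z|^\lambda .$$
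The first step holds because $f''$ is nondecreasing. The second is Taylor's formula, with $(1+z)^{\lambda-\lfloor\lambda\rfloor}\le1+z^{\lambda-\lfloor\lambda\rfloor}$ in the remainder.

We also have $|x-1|^\lambda\le f(x)$ for $x\ge0$. For $x\ge1$, compare second derivatives. For $x\le1$, the value $f(x)$ increases with $\lambda$, so it is at least $(x-1)^2$. Hence $\mathbb E|X_1-1|^\lambda\le K_\lambda$ and $\mathbb E(X_1-1)^2\le K_2$, and likewise for $X_1'$.

We use Rosenthal's inequality in the following form, which follows from [Pin94, Theorem 4.1]. There is an absolute constant $c_0$ such that, for independent centered $Z_j$ and real $k\ge2$,
$$\mathbb E\Big|\sum_jZ_j\Big|^k\le c_0^k\Big[\Big(k\sum_j\mathbb EZ_j^2\Big)^{k/2}+k^k\sum_j\mathbb E|Z_j|^k\Big].$$
Each term of $\Phi$ of degree $k$ has coefficient at most $(e\lambda/k)^k$. Apply the inequality to $\bar X-1$ and $\bar X'-1$. With $c_1=8ec_0$, that term contributes to $\mathbb E\Phi(2D)$ at most
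$$2^{-k}\Big[(c_1^2r/k)^{k/2}+\max_{X\in\{X_1,X_1'\}}n\,\mathbb E\big|c_1\lambda(X-1)/n\big|^k\Big].$$
The first term in the bracket is at most $e^{c_1^2r/2}-1$, because $(y/j)^j\le e^y-1$ for $j\ge1$. The second is at most $c_1^2r+(c_1\lambda)^\lambda n^{1-\lambda}K_\lambda$, because $|y|^k\le y^2+|y|^\lambda$. The factors $2^{-k}$ sum to less than $1$, which proves this case.

**Case $1<\lambda<2$.** We follow the method of [vBE65]. Let $\Phi(z)=f(1+|z|)$, so that $\Phi''(z)=\lambda(\lambda-1)(1+|z|)^{\lambda-2}$. This function is even and decreasing in $|z|$. Integrating twice gives
$$\Phi(z/n)\le n^{-\lambda}\Phi(z),\qquad\Phi(4z)\le16\Phi(z),\qquad\Phi(x+z)\le\Phi(x)+\Phi'(x)z+2\Phi(z).$$
Moreover, $\Phi(z)\le f(1+z)\le4\Phi(z)$ for $z\ge-1$. The first inequality holds because $f''$ is decreasing. For the second, on $[-1,0]$ we have $f(1+z)\le f(0)z^2=(\lambda-1)z^2$ and $\Phi(z)\ge(\lambda-1)z^2/4$.

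The quantity in the lemma is thus at most $2\,\mathbb E\Phi(2D)$. Adding the centered summands one at a time gives
$$\mathbb E\Phi(2D)\le2n^{1-\lambda}\,\mathbb E\Phi\big(2(X_1-X_1')\big)\le16n^{1-\lambda}\,\mathbb E\big[\Phi(X_1-1)+\Phi(X_1'-1)\big]\le32n^{1-\lambda}K_\lambda .\qquad∎$$

### B.2 Proof of Corollary 2

Rényi divergence is nondecreasing in its order, so we may assume $\lambda\ge a$. Put $E=e^{\epsilon_0}$, so that $H\le4^{1/(a-1)}E$. If $C(a)$ is large enough, then $e^{-n/(2CH)}$ is at most $E^{-\lambda-1}$. It is also at most $2CH/n$. Hence $e^{-n/(CH)}=O_a(E^{-\lambda}/n)$.

For $\alpha<2$ we have $\lambda=\alpha$, and the claim follows from Theorem 5. For $\alpha\ge2$, substitute
$$K_2\le E-1,\qquad K_\lambda\le(\lambda-1)(E-1)E^{\lambda-2}$$
in Theorem 5, and use $C\lambda E/n\le1/2$. Each of the three terms is then $O(\lambda(E-1)/n)$. ∎

### B.3 Proof of Remark 3

Let $K=e^{(\alpha-1)\epsilon_0}-1$ and $L\ge2^{1/(\alpha-1)}e^{\epsilon_0}$. Consider the two-input randomizer with outputs $q=\mathrm{Ber}(KL^{-\alpha})$ and $p=\mathrm{Ber}(KL^{1-\alpha})$.

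We have $\mathbb E_q(p/q)^\alpha\le1+K$, so $D_\alpha(p\|q)\le\epsilon_0$. Also $p(1)\le\frac12\min\{1,(\alpha-1)\epsilon_0\}$, and $D_\alpha(q\|p)\le-\log(1-p(1))\le2p(1)$. So the randomizer is $(\alpha,\epsilon_0)$-locally RDP if $\alpha\le2$, and for every $\alpha$ if $L$ is large. For the first two items, take the background $q$ and compare $p$ with $q$.

1. We have $\mathbb E\bar X^\lambda\ge n^{1-\lambda}\,\mathbb EX_1^\lambda\ge n^{1-\lambda}KL^{\lambda-\alpha}$. This is unbounded in $L$ when $\lambda>\alpha$.

2. Take $L=4n$, which is allowed in the range of Corollary 2. The event that some message equals $1$ has probability at least $4nq(1)$ under one dataset, and at most $nq(1)$ under the other. Since $D_\lambda(P\|Q)\ge\int(\sqrt P-\sqrt Q)^2$, we get $\epsilon_n(\lambda)\ge nq(1)\ge Kn^{1-\alpha}/16$.

3. Use binary randomized response with parameter $\epsilon_0$, which is $(\alpha,\epsilon_0)$-locally RDP for every $\alpha$. Apply [GDD+21, Theorem 3], and note that a binomial law with parameter at most $1/2$ has nonnegative central moments. This gives
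$$\epsilon_n(\lambda)\ge\frac1{\lambda-1}\log\Big(1+\binom\lambda2\frac{(e^{\epsilon_0}-1)^2}{ne^{\epsilon_0}}\Big),$$
which is $\Omega(\lambda e^{\epsilon_0}/n)$ in the stated range.

4. For the same randomizer, the all-zero dataset produces the all-zero output with probability at least $\exp(-ne^{-\epsilon_0})$. Changing one input divides this probability by $e^{\epsilon_0}$. Hence $\epsilon_n(\lambda)\ge\epsilon_0-ne^{-\epsilon_0}/(\lambda-1)$. ∎
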